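# Limits of quantized rigid formation control with non-identical distance sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the guarantees of quantized rigid formation control survive when the two agents of an edge do not obtain exactly the same quantized distance. Consider a generic, minimally and infinitesimally rigid target in dimension $d\in\{2,3\}$ in which more than $d(d+1)/2$ agents have at least $2d$ neighbors. The degree condition holds for all sufficiently large formations of bounded degree. Under the binary distance controller, suitably chosen time-varying errors of arbitrarily small amplitude cause a distortion that does not shrink with the amplitude. If a dead zone is added, arbitrarily small differences between the agents' thresholds can freeze the formation at an error independent of the thresholds. Among minimally rigid graphs with at least $d+1$ vertices, only the planar triangle makes the binary controller robust at every infinitesimally rigid target. Lastly, we construct eight-agent formations in which arbitrarily small constant biases send three distances to infinity, from an open set of initial positions near the target.

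## 1 Introduction

Rigid formation control stabilizes a shape by regulating inter-agent distances [2]. Sun, Garcia de Marina, Anderson and Cao [1] showed that very coarse distance information suffices for this task. With a uniform quantizer, the distance errors converge locally to within half a quantization step. With only the sign of each error, they reach zero in finite time, which extends a result for a directed triangle [3]. To reduce chattering, [1] suggests a dead zone, at the price of a residual error governed by its width.

These results assume that all agents apply the same quantizer to the same distance. The aim of this paper is to find out how far that assumption can be relaxed. For smooth controllers the answer is known. Mou et al. [4] proved that small constant mismatches make a planar formation travel on a circle, but distort its shape only slightly. Garcia de Marina [5] recently treated several smooth controllers in one framework, again with a distortion of the order of the mismatch. We show that for the binary controller even the shape is lost.

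Small measurement errors have long been known to create new trajectories under discontinuous feedback [6]. Solutions that drift or fail to reach agreement also occur in signum and quantized consensus [7, 8], and our mechanism resembles the stalling of coordinate descent on nonsmooth functions [9]. To our knowledge, what is new here is that the edge count of a minimally rigid graph *forces* such a failure. We obtain the following results.

- Suppose the target is generic and more than $d(d+1)/2$ agents have at least $2d$ neighbors. Then unequal dead zones can trap the formation at an error independent of their widths. For bounded degree and independent, identically distributed widths without atoms, a trap exists with probability exponentially close to one (Theorem 1).
- At the same targets, the binary controller has no margin against worst-case time-varying errors. The same holds on an open set of targets for every minimally rigid graph with at least $d+1$ vertices, except the planar triangle (Theorem 2).
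- Constant errors suffice in examples. Arbitrarily small offsets stretch an edge of the double tetrahedron simulated in [1] from length 6 to length 9 (Theorem 3). One small bias per agent can make an eight-agent formation fly apart (Theorem 4).

Section 2 collects background. Section 3 treats unequal dead zones, Section 4 time-varying errors, and Section 5 constant errors. Section 6 concludes.

## 2 Background and preliminaries

### 2.1 Notations

The graph is undirected, with $n\ge d+1$ vertices, $m$ edges and neighbor sets $\mathcal N_i$. Agent $i$ has position $p_i\in\mathbb R^d$, where $d\in\{2,3\}$. Given a target $p^*$, we set for each edge

$$\hat z_{ij}=\frac{p_j-p_i}{\|p_j-p_i\|},\qquad e_{ij}=\|p_j-p_i\|-\|p_j^*-p_i^*\|,$$

and stack the errors in $e\in\mathbb R^m$. We write $\nu=d(d+1)/2$, and $h$ for the number of agents with at least $2d$ neighbors.

### 2.2 Graph rigidity

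All targets are minimally and infinitesimally rigid: $m=dn-\nu$, and $\partial e/\partial p$ has rank $m$ at $p^*$. We use the following standard consequences.

- Near $p^*$, the vector $e$ is a coordinate system for configurations modulo rigid motions.
- The edge directions at each agent span $\mathbb R^d$.
- Any $n'\ge d$ vertices span at most $dn'-\nu$ edges.
- The infinitesimally rigid placements of the graph are open and dense.

If all degrees are at most $\Delta$, where $\Delta\ge2d$, then $2m\le(2d-1)(n-h)+\Delta h$. Hence

$$h\ge\frac{n-2\nu}{\Delta-2d+1}.\tag{1}$$

In particular, $h>\nu$ whenever $n>3(\Delta-1)$ in the plane, or $n>6(\Delta-3)$ in space.

**Definition 1.** A target is *generic* if, for every agent $i$, every $B\subset\mathcal N_i$ with $|B|=d-1$, and every nonzero $s\in\{-1,0,1\}^{\mathcal N_i\setminus B}$,

$$\sum_{l\in\mathcal N_i\setminus B}s_l\hat z_{il}\notin\operatorname{span}\{\hat z_{il}:l\in B\}.$$

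Almost every target is generic. Indeed, choose $l$ with $s_l\ne0$ and fix all positions except $p_l$. A violation confines $\hat z_{il}$ to a proper affine subspace, which meets the unit sphere in a null set.

### 2.3 Quantizer functions

The *binary* quantizer is $\operatorname{sign}(x)$. The *dead-zone* quantizer with threshold $\theta>0$ equals $0$ for $|x|\le\theta$ and $\operatorname{sign}(x)$ otherwise. The *uniform* quantizer with step $\delta$ rounds to the nearest multiple of $\delta$.

For a quantizer $q$, let $\mathcal F[q](x)$ be the closed interval between its one-sided limits at $x$. We write $\operatorname{Sign}=\mathcal F[\operatorname{sign}]$.

### 2.4 Nonsmooth analysis

As in [1], solutions are Filippov solutions [10]. We need a version of the classical condition for a sliding mode [11].

**Lemma 1.** *Let $y$ be absolutely continuous on an interval starting at $0$, and suppose that almost everywhere*

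$$\dot y=-M(t)\,(u-\bar u(t)),\qquad u_k\in\operatorname{Sign}(y_k).$$

*Assume that $v^\top Mv\ge\lambda\|v\|^2$ for all $v$, that $\|\bar u\|_\infty\le1-\beta$, and that $\bar u$ is $L$-Lipschitz in the maximum norm, where $\lambda,\beta>0$. There are $c,C>0$, depending only on $\lambda,\beta,L$, such that $\|y(0)\|_1\le c$ implies $\|y(t)\|_1\le C\|y(0)\|_1$ throughout, and $y(t)=0$ for $t\ge C\|y(0)\|_1$.*

*Proof.* The function $W=\|y\|_1-\bar u^\top y$ satisfies $\beta\|y\|_1\le W\le2\|y\|_1$. Since $\dot y_k=0$ almost everywhere on $\{y_k=0\}$,

$$\dot W=-(u-\bar u)^\top M(u-\bar u)-\dot{\bar u}^\top y\quad\text{a.e.}$$

If $y\ne0$, some $|u_k|$ equals $1$, so $\dot W\le-\lambda\beta^2+LW/\beta$. Thus $\dot W\le-\lambda\beta^2/2$ whenever $W$ is positive and small enough. ∎

While $y\equiv0$ we have $u=\bar u$ almost everywhere. We call $\bar u$ the *equivalent input*.

## 3 Formation control with non-identical quantizers

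### 3.1 Quantized formation controllers

We give agent $i$ its own quantizer $q_i$ and its own measurement errors $\mu_{ij}(t)$:

$$\dot p_i=\sum_{j\in\mathcal N_i}q_i\big(e_{ij}+\mu_{ij}(t)\big)\,\hat z_{ij}.\tag{2}$$

Bearings are exact. The controller of [1] is the case $q_i=q$, $\mu=0$. Every solution of (2) satisfies, almost everywhere,

$$\dot p_i=\sum_{j\in\mathcal N_i}u_{ij}\hat z_{ij},\qquad u_{ij}\in\mathcal F[q_i](e_{ij}+\mu_{ij}),$$

and therefore

$$-\dot e_{ij}=\sum_{l\in\mathcal N_i}u_{il}\,\hat z_{il}^\top\hat z_{ij}+\sum_{l\in\mathcal N_j}u_{jl}\,\hat z_{jl}^\top\hat z_{ji}.\tag{3}$$

We abbreviate (3) as $\dot e=-A(p)u$, with $u\in\mathbb R^{2m}$.

**Remark 1 (Identical sensors).** If $q_i=q$ and $\mu=0$, Filippov solutions of the whole system admit inputs with $u_{ij}=u_{ji}$. Then $\dot e=-Qu$ with one input per edge, and $Q\succeq\lambda I\succ0$ near the target [1].

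For a common dead zone $\theta$, the function $V=\sum_k\max\{|e_k|-\theta,0\}$ obeys $\dot V=-u^\top Qu\le-\lambda$ while $V>0$. So, for all small $\theta$, solutions reach $\|e\|_\infty\le\theta$ in finite time from a neighborhood of $p^*$ that does not depend on $\theta$.

### 3.2 Properties of the edge directions

**Definition 2.** Agent $i$ can *cancel* the edge $(i,j)$ if, at the target,

$$\hat z_{ij}+\sum_{l\in\mathcal N_i\setminus\{j\}}w_l\hat z_{il}=0\quad\text{for some }w_l\in[-1,1].\tag{4}$$

An edge is *soft* if both of its agents can cancel it.

**Lemma 2.** *An agent has at most $d$ edges that it cannot cancel. If it has at least $2d$ neighbors, it has at most $d-1$ such edges.*

*Proof.* Take any nontrivial linear relation among the agent's edge directions. An edge whose coefficient has the largest absolute value can be cancelled, as one sees by dividing by that coefficient. Hence the directions that cannot be cancelled are linearly independent, which gives the first claim.

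Suppose there are $d$ such directions $a_1,\dots,a_d$, and $d$ further edges with directions $b_1,\dots,b_d$. Write $b_r=\sum_k c_{kr}a_k$. All these vectors have unit length, so $\sum_k|c_{kr}|\ge1$ for each $r$. The largest of the $d$ row sums $S_k=\sum_r|c_{kr}|$, say $S_1$, is therefore at least $1$. With $s_r=\operatorname{sign}(c_{1r})$ we obtain

$$\sum_k\Big(\sum_r s_rc_{kr}\Big)a_k-\sum_r s_rb_r=0.$$

The coefficient of $a_1$ is $S_1$, and no coefficient is larger in absolute value. So $a_1$ can be cancelled, a contradiction. ∎

**Lemma 3.** *There are at least $h-\nu$ soft edges.*

*Proof.* By Lemma 2, at most $dn-h$ of the $dn-\nu$ edges are not soft. ∎

**Example 1.** A planar strip of triangles with edges $(i,i+1)$ and $(i,i+2)$ has $h=n-4$ for $n\ge4$. It therefore has a soft edge once $n\ge8$, whatever its shape.

The condition $h>3$ for a soft edge cannot be lowered in the plane. Take an equilateral triangle $p_1p_2p_3$. For each $i$ modulo 3, add an agent at $2p_i-p_{i-1}$, joined to $i$ and $i+1$. Then $h=3$, and the added agents can cancel nothing. At agent $i$, the components of the four directions normal to $\hat z_{i,i-1}$ have sizes $\sqrt3/2,\ 1/2,\ 0,\ 0$. The first belongs to $(i,i+1)$, which agent $i$ therefore cannot cancel. No edge is soft.

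**Lemma 4.** *If the target is generic and (4) has a solution, it has one in which exactly $d$ coefficients satisfy $0<|w_l|<1$, their directions form a basis, and all other coefficients are $\pm1$.*

*Proof.* Take an extreme point of the polytope of solutions. The directions with $|w_l|<1$ are linearly independent, since otherwise the point could be perturbed both ways. There are thus at most $d$ of them.

If fewer than $d$ coefficients lay outside $\{-1,0,1\}$, we could include their indices in a set $B\subset\mathcal N_i\setminus\{j\}$ of size $d-1$. Then (4) would contradict Definition 1. ∎

### 3.3 Convergence analysis

The following result shows that the conclusion of Remark 1 needs the thresholds to agree.

**Theorem 1.** *Suppose the target is generic and $h>\nu$. There is $\rho_0>0$, depending only on the target, such that the following holds for $0<\rho\le\rho_0$. Let $\mu=0$, and let each agent $i$ use a dead-zone quantizer with threshold $\theta_i\in(0,\rho)$.*

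1. *Suppose that a soft edge $(i,j)$ satisfies*
$$\theta_i<\theta_l\quad(l\in\mathcal N_i\setminus\{j\}),\qquad\theta_j<\theta_l\quad(l\in\mathcal N_j\setminus\{i\}).\tag{5}$$
*Then there is a nonempty open set of initial positions near $p^*$, with $\|e(0)\|_\infty<2\rho$, from which every solution comes to rest in finite time with $e_{ij}>\rho$.*

2. *Suppose that the degrees are at most $\Delta$, and the thresholds are independent samples from one atomless distribution on $(0,\rho)$. Then such an edge exists with probability at least*
$$1-\exp\Big(-\frac{h-\nu}{4\Delta^5}\Big).$$

*Proof.* For agent $i$, take the coefficients $w_l$ of Lemma 4. Put $s_l=\operatorname{sign}(w_l)$ and $J_i=\{l:|w_l|<1\}$. For $p$ near $p^*$, equation (4) can still be solved by changing only the coefficients in $J_i$. This gives smooth functions $w_l(p)$ with $0<s_lw_l(p)<1$. Do the same for agent $j$. Choose $\rho_0$ so that, for every soft edge, all error vectors with $\|e\|_\infty\le2\rho_0$ are realized in this neighborhood of $p^*$.

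Let $\bar p$ be a configuration in the neighborhood with the following errors:

- $e_{ij}=3\rho/2$;
- $s_le_{il}=\theta_i$ for $l\in J_i$;
- $\theta_i<s_le_{il}<\theta_l$ for the other $l\in\mathcal N_i\setminus\{j\}$;
- the corresponding values on the edges at $j$, and zero on all remaining edges.

By (5), near $\bar p$ every agent other than $i$ and $j$ sees all its errors strictly inside its dead zone. These agents do not move.

Agent $i$ has $u_{ij}=1$, and $u_{il}=w_l$ for $l\notin J_i\cup\{j\}$. For $l\in J_i$, put $y_l=s_le_{il}-\theta_i$. Then $u_{il}=s_l(1+v_l)/2$ with $v_l\in\operatorname{Sign}(y_l)$. Subtracting (4) gives

$$\dot p_i=\tfrac12\sum_{l\in J_i}(v_l-\bar v_l)\,s_l\hat z_{il},\qquad\bar v_l=2s_lw_l(p)-1\in(-1,1).$$

Hence $\dot y=-M(v-\bar v)$, where $2M$ is the Gram matrix of the basis $\{s_l\hat z_{il}\}_{l\in J_i}$. By Lemma 1, agent $i$ stops within time $O(\|p(0)-\bar p\|)$, and so does agent $j$. Speeds are bounded, so a solution starting close enough to $\bar p$ never leaves the region where this description is valid. It comes to rest with $e_{ij}>\rho$.

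For part 2, associate with each soft edge the set $\mathcal N_i\cup\mathcal N_j$, which has at most $2\Delta$ elements. Condition (5) holds if $\theta_i$ and $\theta_j$ are the two smallest thresholds in this set. This has probability at least $1/(2\Delta^2)$.

Each such set meets the sets of at most $2\Delta^3$ edges, including its own. By Lemma 3, we can greedily choose at least $(h-\nu)/(2\Delta^3)$ soft edges with disjoint sets. Their events are independent, and the bound follows. ∎

The thresholds may be arbitrarily small compared with $\rho$, and arbitrarily close to one another. By (1), for fixed $\Delta$ the probability of having no trap decays exponentially in $n$. The theorem gives no lower bound on the size of the trapping set.

**Remark 2 (Uniform quantizers).** On $|x|<3\delta_i/2$, a uniform quantizer with step $\delta_i$ is a positive multiple of a dead-zone quantizer with $\theta_i=\delta_i/2$. Suppose the steps are close to a small $\delta$ and (5) holds. The same proof, with $e_{ij}$ just below $\frac32\min\{\delta_i,\delta_j\}$, gives final errors close to $3\delta/2$. For equal steps, [1, Theorem 1] guarantees $\delta/2$.

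## 4 A special quantizer: binary distance information with measurement errors

### 4.1 Rigid formation control with perturbed binary measurements

From now on, $q_i=\operatorname{sign}$ for all agents.

**Definition 3.** A target is *robust* if for every $\eta>0$ there is $\varepsilon>0$ with the following property. Whenever $\|p(0)-p^*\|\le\varepsilon$ and the errors are measurable with $|\mu_{ij}(t)|\le\varepsilon$, every solution of (2) satisfies $\|e(t)\|_\infty\le\eta$ for all $t\ge0$.

A target is *fragile* if there are $\rho,T>0$ with the following property. For every $\varepsilon>0$ there are piecewise constant errors $\mu_{ij}(t)\in\{-\varepsilon,\varepsilon\}$ for which the solution from $p^*$ is unique on $[0,T]$ and has $\|e(T)\|_\infty\ge\rho$.

A fragile target is not robust. The next lemma shows that robust targets exist.

**Lemma 5.** *A target is robust if every edge $(i,j)$ satisfies*

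$$\sum_{l\in\mathcal N_i\setminus\{j\}}|\hat z_{il}^\top\hat z_{ij}|+\sum_{l\in\mathcal N_j\setminus\{i\}}|\hat z_{jl}^\top\hat z_{ji}|<2.$$

*In particular, every nondegenerate triangle is robust.*

*Proof.* The inequalities persist near the target shape. If $|e_{ij}|>\varepsilon$, then $u_{ij}=u_{ji}=\operatorname{sign}(e_{ij})$, and (3) shows that $|e_{ij}|$ decreases. Thus $|e_{ij}(t)|\le\max\{\varepsilon,|e_{ij}(0)|\}$. For small $\varepsilon$, this also keeps the shape in the neighborhood where the inequalities hold. ∎

### 4.2 Robustness analysis

**Theorem 2.** *For the binary controller on a minimally rigid graph with $n\ge d+1$, the following hold.*

1. *If $h>\nu$, every generic infinitesimally rigid target is fragile.*
2. *Unless the graph is the triangle and $d=2$, it has a nonempty open set of fragile infinitesimally rigid targets.*

We first give a criterion for fragility.

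**Lemma 6.** *Let $u^0\in[-1,1]^{2m}$ satisfy $A(p^*)u^0=0$, with $u^0_{ij}=u^0_{ji}=1$ on some edge. Suppose that the columns of $A(p^*)$ belonging to entries of $u^0$ in $(-1,1)$ span $\mathbb R^m$. Then $p^*$ and all nearby targets are fragile.*

*Proof.* By adjusting only the entries in $(-1,1)$, we obtain smooth inputs $u(p,\alpha)\in[-1,1]^{2m}$, defined near $(p^*,0)$, that give $\dot e_{ij}=\alpha$ and keep all other errors constant. Taking $\alpha=0$ shows that the hypothesis persists at nearby targets.

Fix a small $\alpha>0$ and follow these inputs from $p^*$ for a short time $T$. Along the resulting curve $\bar p(t)$, we have $e_{ij}=\alpha t$ and all other errors vanish.

Divide $[0,T]$ into $N$ equal intervals. On each interval, replace every input $u_{ab}$ by a signal $\sigma_{ab}(t)\in\{-1,1\}$ with the same integral and at most one switch. In particular, $\sigma_{ij}=\sigma_{ji}=1$. Let $p^N$ solve $\dot p_a=\sum_b\sigma_{ab}(t)\hat z_{ab}$ from $p^*$. The primitives of $\sigma_{ab}-u_{ab}$ are $O(1/N)$. Integration by parts and Gronwall's inequality therefore give $p^N\to\bar p$ uniformly.

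Given $\varepsilon$, choose $N$ so large that along $p^N$ we have $e_{ij}>-\varepsilon$, all other errors lie in $(-\varepsilon,\varepsilon)$, and $e_{ij}(T)\ge\alpha T/2$. Set $\mu_{ab}=\varepsilon\sigma_{ab}$. Along $p^N$, each $e_{ab}+\mu_{ab}$ has sign $\sigma_{ab}$ and is bounded away from zero. Hence $p^N$ solves (2). The vector field is Lipschitz in $p$ near this curve, so the solution is unique. Take $\rho=\alpha T/2$. ∎

*Proof of Theorem 2.* For part 1, Lemma 3 gives a soft edge $(i,j)$. Put $u^0_{ij}=u^0_{ji}=1$, use the coefficients of Lemma 4 for the other inputs of $i$ and $j$, and set all remaining inputs to zero. Every agent then has zero velocity. At every agent, the directions with inputs in $(-1,1)$ span $\mathbb R^d$. Varying these inputs produces every $\dot p$, and hence every $\dot e$. Lemma 6 applies.

For part 2, first let $n\ge d+2$. We claim that some edge has both degrees at least $d+1$. Two vertices of degree $d$ cannot be adjacent, since deleting them would leave $d(n-2)-\nu+1$ edges. So if the claim failed, we would have $m=dn_0$, where $n_0$ counts the vertices of degree $d$. For $d=2$ this is impossible because $m$ is odd. For $d=3$ it gives $n_0=n-2$, leaving only two possible neighbors for a vertex of degree 3.

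Let $(i,j)$ be such an edge. Choose $B_i\subset\mathcal N_i\setminus\{j\}$ and $B_j\subset\mathcal N_j\setminus\{i\}$, each of size $d$. Color their union with $d$ colors so that each set receives every color. Put $p_i=-\xi$ and $p_j=\xi$ for a unit vector $\xi$. Place the $d$ color classes at $d$ unit vectors that are orthogonal to $\xi$ and sum to zero. The directions $\hat z_{il}$, $l\in B_i$, then form a basis, and

$$\hat z_{ij}=\frac{\sqrt2}{d}\sum_{l\in B_i}\hat z_{il}.$$

The same holds at $j$. Since $\sqrt2/d<1$, the coefficients remain in $(-1,1)$ under small perturbations. Place any remaining agents arbitrarily, perturb to an infinitesimally rigid placement, and apply Lemma 6 as in part 1.

It remains to treat the tetrahedron. Take $p_{1,2}=(\pm2,0,0)$ and $p_{3,4}=(0,\pm1,2)$. For $r\in\{1,2\}$ and $s\in\{3,4\}$, set

$$u^0_{12}=u^0_{21}=1,\qquad u^0_{rs}=-\tfrac34,\qquad u^0_{sr}=\tfrac34,\qquad u^0_{34}=u^0_{43}=-\tfrac12.$$

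All four velocities equal $(0,0,-1)$, so $\dot e=0$. We can prescribe $\dot e_{12}$ through $u_{13}$, then $\dot e_{13},\dot e_{23}$ through the inputs of agent 3, and finally the other three rates through those of agent 4. Lemma 6 applies again. ∎

**Remark 3 (Robust formations need hubs).** A generic robust planar target has at most three agents with four or more neighbors. Summing degrees shows that, for $n\ge7$, some agent must have at least $n/3+1$ neighbors.

## 5 Constant measurement errors

The errors in Theorem 2 switch rapidly. We now take them to be constant, as in [4, 5].

### 5.1 Motivating example: the double tetrahedron

The target simulated in [1] consists of two regular tetrahedra of side 6. They share the face $234$ and have apexes $1$ and $5$ on opposite sides of it. Set

$$\mu_{23}=\mu_{32}=\mu_{42}=\mu_{43}=\varepsilon,\qquad\mu_{21}=\mu_{25}=\mu_{31}=\mu_{35}=\mu_{14}=\mu_{54}=-\varepsilon,\tag{6}$$

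and let the other eight offsets be zero.

**Theorem 3.** *For every $\varepsilon>0$, every solution of the binary controller with offsets (6) that starts at this target reaches $\|p_2-p_3\|=9$ before time $27$. Until then, the other eight edges keep length exactly 6.*

*Proof.* Let $y$ collect the errors of the eight edges other than $(2,3)$. While $\|y\|_\infty<\varepsilon$ and $e_{23}>-\varepsilon$, each sensor in (6) outputs the sign of its offset. Each of the eight edges also has one unbiased sensor, whose output lies in $\operatorname{Sign}(y_k)$.

We check the hypotheses of Lemma 1 on the shapes with $y=0$, apexes on opposite sides of $234$, and $\|p_2-p_3\|=12x$, where $x\in[\frac12,\frac34]$. By continuity, they then hold nearby.

Put $P=2-2x^2\in[\frac78,\frac32]$. The three triangles containing $(2,3)$ have base angles with cosine $x$ and apex angle with cosine $P-1$. The other triangles are equilateral. The squared circumradius of $234$ is $36/(2P)$, so the angle subtended by agents 1 and 5 at agent 2, 3 or 4 has cosine $1/P-1$.

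Let $\{r,\bar r\}=\{1,5\}$ and $\{s,\bar s\}=\{2,3\}$. By (3), the matrix multiplying the unbiased inputs is given by

$$\begin{aligned}
(Mv)_{rs}&=v_{rs}+(P-1)v_{r\bar s}+\tfrac12v_{s4},\\
(Mv)_{s4}&=v_{s4}+\tfrac12(v_{41}+v_{45}),\\
(Mv)_{4r}&=v_{4r}+(1/P-1)v_{4\bar r}+\tfrac12(v_{r2}+v_{r3}).
\end{aligned}$$

With $\sigma_2=\tau_1=1$ and $\sigma_3=\tau_5=-1$, change variables by

$$v_{rs}=\alpha_0+\sigma_s\alpha_1+\tau_r\alpha_2+\sigma_s\tau_r\alpha_3,\qquad v_{s4}=\beta_0+\sigma_s\beta_1,\qquad v_{4r}=\gamma_0+\tau_r\gamma_1.$$

Then

$$\begin{aligned}
v^\top Mv={}&(\alpha_0+\beta_0+\gamma_0)^2+(\alpha_1+\beta_1)^2+(\alpha_2+\gamma_1)^2+\beta_0^2+\beta_1^2\\
&+(4P-1)(\alpha_0^2+\alpha_2^2)+(7-4P)\alpha_1^2+(8-4P)\alpha_3^2\\
&+(2/P-1)\gamma_0^2+(3-2/P)\gamma_1^2,
\end{aligned}$$

which is positive definite on our range of $P$.

By symmetry, the equivalent input has the form $\bar u_{rs}=a$, $\bar u_{s4}=b$, $\bar u_{4r}=c$. The equations $\dot e_{12}=\dot e_{24}=\dot e_{14}=0$ read

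$$Pa+\tfrac b2+x-\tfrac12-\tfrac1P=0,\qquad b+c+P+x-1=0,\qquad a+\tfrac cP=0.$$

Their solution is

$$c=\tfrac13\big(x-P-\tfrac2P\big),\qquad a=-\tfrac cP,\qquad b=1-x-P-c.$$

Since $\frac{11}4<P+\frac2P<\frac{19}6$, we have $-\frac89<c<-\frac23$. Since $\frac{13}8\le x+P\le2$, we have $|b|<\frac13$. Finally, $a>0$, and $a<1$ is equivalent to $x>2/P-2P$. This is clear for $P\ge1$. For $P<1$ it follows from $x>0.7>\frac{15}{28}\ge2/P-2P$.

Lemma 1 now keeps $y=0$ while $x$ lies in our interval. Using (3) and $-b>\frac19-x(2x-1)$, we get

$$\dot e_{23}=2(2x-1-xb)>2(2x-1)(1-x^2)+\tfrac{2x}9\ge\tfrac19.$$

Thus $e_{23}$ increases from 0 to 3 in time less than 27. ∎

### 5.2 A formation that flies apart

We now allow only one constant bias per agent, so that $\mu_{ij}=\mu_i$. The graph consists of two *kites*, on agents $1,2,3,4$ and $1',2',3',4'$. The first has edges $12,13,14,23,24$, and the second has the primed copies. They are joined by three *links*, $11'$, $31'$ and $3'1$.

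**Theorem 4.** *This graph has a nonempty open set of minimally and infinitesimally rigid planar targets with the following property. Suppose that*

$$\mu_1>\mu_2>\max\{\mu_3,\mu_4\},\qquad\mu_{1'}>\mu_{2'}>\max\{\mu_{3'},\mu_{4'}\},\tag{7}$$

*and that $\varepsilon=\max_i|\mu_i|$ is sufficiently small. Then there is a nonempty open set of initial positions within $O(\varepsilon)$ of the target from which, along every solution of the binary controller, the lengths of all three links tend to infinity.*

*Proof.* Place $p_1=(\ell,0)$ and $p_2=(\ell+17,0)$, where $\ell$ will be large. Put agents 3 and 4 on opposite sides of the axis, at distance 15 from agent 1 and distance 8 from agent 2. Their angles are right angles. Set $p_{i'}=-p_i$. This framework is obtained from the edge $11'$ by successively attaching nondegenerate triangles, so it is minimally and infinitesimally rigid. Our targets are its small perturbations.

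*Switching variables.* For the first kite, take

$$y=(e_{12}+\mu_1,\ e_{13}+\mu_3,\ e_{23}+\mu_3,\ e_{14}+\mu_4,\ e_{24}+\mu_4),$$

with inputs $u_{12},u_{31},u_{32},u_{41},u_{42}$. Define $y'$ similarly. Suppose that $y,y'$ are small compared with the gaps in (7), and that the link errors exceed $\varepsilon$. Then all link inputs equal $1$, while $u_{21}=-1$ and $u_{13}=u_{14}=u_{23}=u_{24}=1$. The same holds in the second kite.

*The limiting geometry.* Let $\xi=\hat z_{12}$. Suppose for the moment that the kite has its nominal shape and that its links all point in direction $-\xi$. Then

$$\dot p_2=\big(1-\tfrac{16}{17}\big)\xi=\tfrac1{17}\xi,\qquad\dot p_1=\big(u_{12}+\tfrac{30}{17}-2\big)\xi.$$

All four agents have velocity $\xi/17$ for the inputs

$$\bar u_{12}=\tfrac5{17},\qquad(\bar u_{31},\bar u_{32})=\tfrac1{289}(-270,144),\qquad(\bar u_{41},\bar u_{42})=\tfrac1{289}(-15,8).$$

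These lie in $(-1,1)$. Moreover, by (3),

$$v^\top Mv=\|v\|^2+\tfrac{15}{17}v_{12}(v_{31}+v_{41})\ge\tfrac2{17}\|v\|^2.$$

*An invariant region.* Let $R=\|p_1-p_{1'}\|$ and $g=\hat z_{1'1}$. Let $\phi$ be the angle from $g$ to $\hat z_{12}$, and $\phi'$ the angle from $-g$ to $\hat z_{1'2'}$. Consider the configurations with $|\phi|,|\phi'|\le\phi_0$, with $R\ge R_0$, and with both kite shapes within $\eta$ of nominal.

As $\phi_0$, $\eta$ and $1/R_0$ tend to zero, all edge directions approach those of the limiting geometry, up to rotation. The matrix $M$ and the equivalent input depend smoothly on these directions, which change at bounded rates. So, for small parameters, the hypotheses of Lemma 1 hold uniformly in the region. Also, while $y=y'=0$, each link lengthens at a rate close to $2/17$, and hence at least $1/10$.

The angular velocity of $\xi$ is $(\dot p_2-\dot p_1)^\top\xi^\perp/\|p_2-p_1\|$. The kite edges contribute $O(\eta)$ to it. The two links at agent 1 contribute $-2g+O(1/R)$ to $\dot p_1$, and $g$ itself turns at rate $O(1/R)$. Therefore

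$$\dot\phi=-\tfrac2{17}\sin\phi+O(\eta+1/R),$$

and likewise for $\phi'$. Keeping $\phi_0$ fixed, decrease $\eta$ and $1/R_0$ until neither angle can cross $\pm\phi_0$ outwards. Take $\ell=R_0$, so that the nominal target and all nearby targets lie in the interior of the region.

*Initial positions.* For small $\varepsilon$, choose $\bar p$ within $O(\varepsilon)$ of the target with $y=y'=0$ and all three link errors equal to $2\varepsilon$. By Lemma 1, a solution starting close enough to $\bar p$ reaches $y=y'=0$ in time $O(\|p(0)-\bar p\|)$, before any of the fixed inputs changes. From then on the kite shapes are constant, the angles stay within $\pm\phi_0$, and the links lengthen at rate at least $1/10$. All the conditions used above therefore persist for all time. ∎

**Remark 4 (Random biases).** If the biases are independent samples from one atomless distribution, then (7) has probability $(1/12)^2=1/144$. Making the sensors more accurate does not reduce this probability.

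## 6 Concluding remarks

We have shown that the guarantee of [1] for binary distance measurements cannot be extended to approximately equal measurements on generic minimally rigid formations with $h>d(d+1)/2$. At the same targets, the error bounds for dead-zone and uniform quantizers cannot be extended to approximately equal quantizers. The cause is a count: there are more edges than the agents can protect from cancellation. In explicit examples, arbitrarily small constant errors produce a large distortion or unbounded separation.

The general result for the binary controller uses time-varying errors, and we have not proved a counterpart for constant errors at all such targets. We have not treated logarithmic quantizers or the smoothed dead zones mentioned in [1]. It also remains open whether arbitrarily large robust formations exist among the graphs with hubs that Remark 3 allows.
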